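# Does one threshold identify the jump sizes of a compound Poisson process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In first hitting-time models with compound Poisson processes and a fixed threshold $x$, the data depend on the jump size law only through the numbers $\mathbb P[X_1+\dots+X_n<x]$. We ask whether these numbers determine the law below $x$ without parametric assumptions. They do in the class $F_2$ of Escobar-Bach, Popier and Sahin, provided the law is not flat at the origin. For densities comparable to a power near the origin we prove a dichotomy: any law with the same numbers either agrees with the given one below $x$, or is asymptotically singular to it at the origin. The second case occurs for every exponential, gamma and Weibull law. In particular, a renewal count at time $x$ can be exactly Poisson although the inter-arrival law is not exponential on $[0,x)$, but never with a density bounded near zero.

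*Some key words:* First hitting-time model, compound Poisson process, nonparametric identifiability, renewal process, dependent censoring.

## 1 Introduction

First hitting-time models explain a duration as the moment when a hidden process reaches a level. When this process is compound Poisson, one obtains the cumulative damage models of Esary, Marshall and Proschan [6]. Escobar-Bach, Popier and Sahin [7] use two such processes with a common clock to describe dependent censoring. Under conditions on the jumps, they show that the censored outcome identifies the intensity and the coefficients

$$c_n(\mu)=\mathbb P[X_1+\dots+X_n<x],\qquad n\ge 0, \tag{1}$$

where $\mu$ is the law of the jump sizes. They go from (1) to $\mu$ inside finite-dimensional families, and note that the general step is a difficult question about renewal processes. Recent identification results for related dependent durations [2, 9] use random thresholds, as do mixed hitting-time models [1].

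Little seems to be known about the map $\mu\mapsto(c_n(\mu))_n$. The closest work is by Ugrin-Šparac [16], who raised the uniqueness question for the uniform law and treated a particular form of it, involving piecewise entire densities of exponential type. Kwaśnicki [10] proved a conjecture of Chaumont and Doney [5] that a random walk is determined by the restrictions of its convolution powers to the positive half-line. There each power supplies a whole measure, while in (1) it supplies one number. A linear counterpart of our problem asks whether the convolution powers of a given function span a dense subspace of $L^1(0,1)$. It goes back to Ginsberg and Newman [8]; see also [12].

In this paper we show that the answer depends on the smallest jumps. Mild conditions in an arbitrarily small neighbourhood of zero force two laws with the same coefficients to agree on all of $[0,x)$. This makes the model of [7] identifiable over infinite-dimensional classes. Without such conditions, even the exponential law is not determined.

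The uniqueness proof uses a uniform version of Stone's exponential renewal estimate [15]. Its last step passes from exponentially close transforms to equality on an interval, as in Simon's local uniqueness theorem [14]. The counter-examples are built by adding oscillations of increasing frequency, in the spirit of Nash [11].

Section 2 recalls the model and Section 3 studies the coefficients. Section 4 contains the identifiability theorems, and Section 5 shows their limits. The proofs are collected in Section 6.

## 2 Model and settings

Let $(N_t)$ be a Poisson process of intensity $\lambda>0$. Let $(X_n)$ and $(Z_n)$ be i.i.d. non-negative sequences with laws $\mu_X$ and $\mu_Z$, the three objects being independent. For known thresholds $x,z>0$, put

$$T=\inf\Big\{t:\sum_{n\le N_t}X_n\ge x\Big\},\qquad C=\inf\Big\{t:\sum_{n\le N_t}Z_n\ge z\Big\}.$$

In Model I of [7] one observes $(Y,\Delta)=(\min\{T,C\},\mathbb 1_{\{T\le C\}})$. Write $c_{n,X}$ and $c_{n,Z}$ for the coefficients (1) of the two laws at their respective thresholds. Conditioning on the clock gives

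$$\mathbb P[Y>t]=e^{-\lambda t}\sum_{n\ge0}c_{n,X}c_{n,Z}\frac{(\lambda t)^n}{n!},\qquad f_{(Y,\Delta)}(t,1)=\lambda e^{-\lambda t}\sum_{n\ge0}(c_{n,X}-c_{n+1,X})c_{n,Z}\frac{(\lambda t)^n}{n!}. \tag{2}$$

**Statistical context.** No parametric form is imposed on the jump laws. We call two laws $\mu,\nu$ on $[0,\infty)$ *indistinguishable* if $c_n(\mu)=c_n(\nu)$ for all $n$. Mass can be moved inside $[x,\infty)$ without changing (1), so the best possible conclusion is that $\mu=\nu$ on $[0,x)$.

We write $\hat\mu(w)=\int e^{-wu}\mu(du)$, and $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$. The symbol $\asymp$ means that a ratio stays between two positive constants.

## 3 Theoretical analysis of the crossing coefficients

The first lemma reduces the censored model to its coefficients. It is a minor variant of [7, Theorem 4.8], included for completeness.

**Lemma 3.1.** Among jump laws that have no atom at $0$ and charge every neighbourhood of $0$, the law of $(Y,\Delta)$ determines $\lambda$, $(c_{n,X})$ and $(c_{n,Z})$. Conversely, these quantities determine the law of $(T,C)$.

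Dividing the jumps by $x$, we take $x=1$ in the rest of this section. Indistinguishable laws have comparable masses near the origin, in the following sense.

**Lemma 3.2.** If $\mu$ and $\nu$ are indistinguishable, there is a constant $K$ such that, for all $u>0$,

$$\nu[0,u)\le K\hat\mu\big(1/(2u)\big)\qquad\text{and}\qquad \mu[0,u)\le K\hat\nu\big(1/(2u)\big).$$

All our uniqueness results come from the next lemma, whose assumptions concern only one sequence of small scales.

**Lemma 3.3 (Uniqueness from small scales).** Let $\mu$ and $\nu$ be indistinguishable. Let $r_j>0$ tend to $0$, let $m_j\in(0,1]$, and put $\mu_j(E)=\mu(r_jE)/m_j$ and $\nu_j(E)=\nu(r_jE)/m_j$. Assume that the following hold with a constant $K$ independent of $j$.

- **(R1).** $\mu_j[0,u)+\nu_j[0,u)\le K(1+u)^K$ for all $u>0$.
- **(R2).** For some integer $k\ge1$ independent of $j$, we have $\mu_j^{*k}\ge q_j(u)\,du$, where $0\le q_j\le K\mathbb 1_{[0,K]}$ and $\int q_j\ge1/K$. The same holds for $\nu_j$, possibly with other $k$ and $q_j$.

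Then $\mu=\nu$ on $[0,1)$.

## 4 Identifiability

**Definition 4.1.** Let $\mu$ be a law on $[0,\infty)$.

- As in [7], $\mu$ belongs to **class $F_2$** if it is absolutely continuous, charges every neighbourhood of $0$, and has a convolution power whose density is non-decreasing on $[0,x]$.
- $\mu$ is **flat** if $\mu[0,u)=O(u^K)$ as $u\to0$, for every $K$.
- $\mu$ has **order $\alpha>0$** if, on a neighbourhood of $0$, it has a density $f(u)\asymp u^{\alpha-1}$.

**Theorem 4.2 (Identifiability in $F_2$).** Let $\mu,\nu\in F_2$ be indistinguishable, and suppose that $\mu$ is not flat. Then $\mu=\nu$ on $[0,x)$.

Together with Lemma 3.1, this immediately gives nonparametric identifiability of the survival model.

**Corollary 4.3.** Suppose that $(\lambda,\mu_X,\mu_Z)$ and $(\lambda',\mu_X',\mu_Z')$ give the same law of $(Y,\Delta)$, that the four jump laws are in $F_2$, and that $\mu_X,\mu_Z$ are not flat. Then $\lambda=\lambda'$, $\mu_X=\mu'_X$ on $[0,x)$, and $\mu_Z=\mu_Z'$ on $[0,z)$.

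The flatness condition cannot be dropped. The Lévy distribution, which is among the members of $F_2$ listed in [7], shows this. The argument borrows the use of Müntz's theorem from the linear problem [8].

**Counter-example 4.4.** Let $x=1$ and let $\mu$ have density $(2\sqrt\pi)^{-1}u^{-3/2}e^{-1/(4u)}$. There are infinitely many laws in $F_2$, with $C^\infty$ densities, that are indistinguishable from $\mu$ and differ from it on $[0,1)$.

When $\mu$ has an order, we can describe what happens with no assumption on the competing law.

**Theorem 4.5 (Dichotomy).** Let $\mu$ have order $\alpha$, and let $\nu$ be any law indistinguishable from $\mu$. Then $\nu[0,r)\asymp r^\alpha$ as $r\to0$, and either $\mu=\nu$ on $[0,x)$ or

$$(\mu\wedge\nu)[0,r)=o(r^\alpha),\qquad r\to0. \tag{3}$$

In particular, $\mu=\nu$ on $[0,x)$ if one of the following holds on a neighbourhood of $0$:

1. $\nu$ has a density that is $O(u^{\alpha-1})$;
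2. $\nu$ dominates a positive multiple of $u^{\alpha-1}du$;
3. $\nu$ has a monotone density.

Relation (3) says that the total variation distance between the two laws, conditioned on $[0,r)$, tends to its maximal value.

## 5 Non-identifiability of smooth jump laws

The second alternative in Theorem 4.5 does occur, even among densities that are continuous away from the origin.

**Theorem 5.1 (Non-identifiability).** Suppose that the restriction of $\mu$ to $[0,x)$ has a density $f_0\in C^\infty(0,x]$ such that, for some $\alpha>0$ and every $j\geq1$,

$$f_0(u)\asymp u^{\alpha-1},\qquad f_0^{(j)}(u)=O(u^{\alpha-1-j}),\qquad 0<u\le x.$$

Then there are laws $\nu$, arbitrarily close to $\mu$ in total variation, that are indistinguishable from $\mu$ and differ from it on $[0,x)$. Their restrictions to $[0,x)$ have densities that are positive and continuous on $(0,x]$.

The theorem covers all gamma and Weibull laws, and hence the exponential jumps used for the poisoning data in [7].

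**Example 5.2.** Fix $b,x>0$. Suppose that the number of renewals of an ordinary renewal process before the single time $x$ is Poisson with mean $bx$. If the inter-arrival law has, near $0$, a density that is bounded above, bounded away from zero, or monotone, then it has density $be^{-bu}$ on $[0,x)$. There are nevertheless infinitely many other solutions on $[0,x)$. Since the mass beyond $x$ can be placed freely, their densities can be taken positive and continuous on $(0,\infty)$.

**Example 5.3.** The identities $\mathbb P[X_1+\dots+X_n<1]=1/n!$, $n\ge1$, characterize the uniform law on $[0,1]$ among all densities on $[0,\infty)$ bounded near $0$. They do not characterize it among all densities. The unrestricted uniqueness question behind [16] therefore has a negative answer.

**Remark 5.4.** We do not classify the flat laws. In particular, we do not decide whether the lognormal law is identified within $F_2$.

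## 6 Appendix - Mathematical proofs

**Proof of Lemma 3.1.** Markov's inequality gives $c_{n,X}\le e^{sx}\hat\mu_X(s)^n$ for $s>0$. By (2),

$$e^{-\lambda t}\le\mathbb P[Y>t]\le e^{sx}e^{-\lambda t(1-\hat\mu_X(s))}.$$

Since $\hat\mu_X(s)\to0$ as $s\to\infty$, we get $-t^{-1}\log\mathbb P[Y>t]\to\lambda$. The power series in (2) then give $c_{n,X}c_{n,Z}>0$ and $(c_{n,X}-c_{n+1,X})c_{n,Z}$. Their quotient gives $c_{n+1,X}/c_{n,X}$, and both sequences follow from $c_{0,X}=1$.

Conversely, $T$ and $C$ are arrival times of the clock at two independent indices, whose tail probabilities are $c_{n,X}$ and $c_{n,Z}$. ∎

From now on $x=1$, and the letters $c,C$ denote positive constants that may change from line to line.

**Proof of Lemma 3.2.** For $n\ge1$,

$$\nu[0,1/n)^n\le c_n(\nu)=c_n(\mu)\le e^n\hat\mu(n)^n.$$

For $u\le1$, take $n=\lfloor1/u\rfloor\ge1/(2u)$. For $u>1$, use $\hat\mu(1/(2u))\ge\hat\mu(1/2)>0$. The second inequality follows by symmetry. ∎

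The proof of Lemma 3.3 needs a renewal expansion with a uniform remainder. We set $W[0,t)=0$ for $t\le0$.

**Lemma 6.1.** Let $y\in[1/2,3]$ and $0<\gamma\le1/4$. Let $W$ be a positive measure on $[0,\infty)$ whose transform converges for $\Re w>y+\gamma/4$ and extends meromorphically to $\Re w>0$. Assume $|\hat W(w)|\le M$ whenever $|\Re w-y|\le\gamma$ and $|w-y|\ge\gamma/4$. Then, with an absolute constant $C$,

$$|W[0,t)-P(t)|\le CMe^{(y-\gamma/4)t}\quad(t\in\mathbb R),\qquad P(t)=\frac1{2\pi i}\oint_{|w-y|=\gamma/4}e^{wt}\hat W(w)\frac{dw}w.$$

*Proof.* For $t\le0$, bound the contour integral directly. Let $V(t)=\int_{-\infty}^tW[0,u)\,du$. Laplace inversion and a shift of the line to $\Re w=y-\gamma$ give

$$V(t)=\frac1{2\pi i}\int_{\Re w=y+\gamma}e^{wt}\hat W(w)\frac{dw}{w^2}=P_1(t)+O(Me^{(y-\gamma)t}),\qquad P_1'=P.$$

For $t>0$, put $d=e^{-\gamma t/2}$. By monotonicity, $W[0,t)$ lies between $(V(t)-V(t-d))/d$ and $(V(t+d)-V(t))/d$. Both quotients equal $P(t)+O(Mde^{(y+\gamma/4)t}+Me^{(y-\gamma)t}/d)$. ∎

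**Proof of Lemma 3.3.** Write $\phi=\hat\mu_j$, $\psi=\hat\nu_j$ and $t=t_j=1/r_j$, with $j$ large. Constants do not depend on $j$ or on $y\in[1/2,3]$.

**Step 1: a uniform gap.** By (R1), $\phi,\phi',\phi''$ are bounded on $\Re w\ge1/4$. By (R2), $\phi(y)^k\ge c$ and $-(\phi^k)'(y)\ge e^{-3K}\int uq_j(u)\,du\ge c$. Hence $\phi(y)\asymp1$ and $-\phi'(y)\asymp1$. Taylor's formula gives a fixed $\tau\in(0,1/8)$ such that $|\phi(w)-\phi(y)|\ge c|w-y|$ for $|w-y|\le2\tau$.

For $|\xi|\ge\tau$ and a suitable phase $\vartheta$,

$$\phi(y)^k-|\phi(y+i\xi)|^k\ge e^{-3K}\int_0^K\big(1-\cos(\xi u-\vartheta)\big)q_j(u)\,du\ge c.$$

The last inequality holds because the measure of $\{u\in[0,K]:1-\cos(\xi u-\vartheta)<d\}$ tends to $0$ with $d$, uniformly in $\vartheta$ and $|\xi|\ge\tau$. Since $\phi'$ is bounded, there is a fixed $\gamma\in(0,\tau/2]$ with

$$|\phi(w)-\phi(y)|\ge c\min\{|w-y|,1\}\qquad\text{for }|\Re w-y|\le2\gamma. \tag{4}$$

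After decreasing $\gamma$, the same statements hold for $\psi$.

**Step 2: matching the poles.** For $\zeta>0$, let $U_\zeta=\sum_{n\ge0}\zeta^{-n}\mu_j^{*n}$ and $\tilde U_\zeta=\sum_{n\ge0}\zeta^{-n}\nu_j^{*n}$. Indistinguishability gives

$$U_\zeta[0,t)=\tilde U_\zeta[0,t)=\sum_{n\ge0}(\zeta m_j)^{-n}c_n(\mu)=:\Gamma(\zeta). \tag{5}$$

We have $\hat U_\zeta=\zeta/(\zeta-\phi)$. By (4) and Lemma 6.1,

$$\Gamma(\phi(y))=\frac{\phi(y)e^{yt}}{y|\phi'(y)|}+O(e^{(y-\gamma/4)t})\asymp e^{yt}.$$

Likewise $\Gamma(\psi(y))\asymp e^{yt}$. As $\Gamma$ is non-increasing, $\psi(y+C/t)<\phi(y)<\psi(y-C/t)$ for $y\in[1,2]$. Thus $\sigma=\psi^{-1}\circ\phi$ is defined and smooth on $[1,2]$, and $|\sigma(y)-y|\le C/t$. Put

$$D(y)=\int_{\sigma(y)}^ye^{wt}\frac{dw}w.$$

Since $\phi(y)-\psi(y)=\psi(\sigma(y))-\psi(y)$, we obtain

$$c\,e^{yt}|\phi(y)-\psi(y)|\le|D(y)|\le Ce^{yt}|\phi(y)-\psi(y)|. \tag{6}$$

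**Step 3: an exponential gain.** Suppose that the conclusion fails, so that $a=\min\operatorname{supp}(\mu-\nu)$ lies in $[0,1)$. The measure $\delta_j=\mu_j-\nu_j$ is carried by $[at,\infty)$. By (R1),

$$\int e^{-su}|\delta_j|(du)\le Ct^Ke^{-sat},\qquad s\in[1/2,3]. \tag{7}$$

Fix $y\in[1,2]$, and let $\zeta=\phi(y)=\psi(\sigma(y))$ and $W=U_\zeta*\tilde U_\zeta$. Then

$$(\phi-\psi)\hat W=\zeta^2\Big(\frac1{\zeta-\phi}-\frac1{\zeta-\psi}\Big),$$

that is, $\delta_j*W=\zeta(U_\zeta-\tilde U_\zeta)$. By (5), $\int W[0,t-u)\,\delta_j(du)=0$.

For large $j$ we have $|\sigma(y)-y|\le\gamma/8$. So (4), for $\phi$ at $y$ and for $\psi$ at $\sigma(y)$, allows us to apply Lemma 6.1 to $W$. By Fubini's theorem and the residue theorem, the main term contributes

$$\int P(t-u)\,\delta_j(du)=\zeta^2\Big(\frac{e^{yt}}{y|\phi'(y)|}-\frac{e^{\sigma(y)t}}{\sigma(y)|\psi'(\sigma(y))|}\Big)=\frac{\zeta^2}{|\phi'(y)|}D'(y).$$

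Bounding the remainder with (7) gives

$$|D'(y)|\le Ct^Ke^{(1-a)(y-\gamma/4)t},\qquad y\in[1,2].$$

By (6) and (7), also $|D(1)|\le Ct^Ke^{(1-a)t}$. Integrate from $1$ and use (6) again. With $b=(1-a)\gamma/8>0$, we get for large $j$

$$e^{ayt}|\phi(y)-\psi(y)|\le e^{-bt},\qquad y\in[3/2,2]. \tag{8}$$

**Step 4: conclusion.** The function $H(s)=\frac12e^{as}(\hat\mu(s)-\hat\nu(s))$ is holomorphic and bounded by $1$ on $\Re s>0$. Since $m_j\le1$, (8) gives $|H(t_jy)|\le e^{-bt_j}$ on $[3/2,2]$.

Let $\omega$ be the harmonic measure of this segment in the slit right half-plane. The two-constants theorem [13, Section 4.3] gives $\log|H(t_jw)|\le-bt_j\omega(w)$. The function $\omega$ is positive and harmonic, and vanishes on the imaginary axis. By Hopf's lemma and compactness, $\omega(w)\ge c\,\Re w$ for $|w|\le1$. Hence $|H(s)|\le e^{-bc\,\Re s}$ for $|s|\le t_j$. Letting $j\to\infty$ extends this bound to the whole half-plane.

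For $u<a+bc$, we can now send $R\to\infty$ in

$$\int(u-v)_+(\mu-\nu)(dv)=\frac1{2\pi i}\int_{\Re s=R}2e^{(u-a)s}H(s)\frac{ds}{s^2},$$

and the right side tends to $0$. Thus $\mu=\nu$ on $[0,a+bc)$, which contradicts the definition of $a$. ∎

**Proof of Theorem 4.2.** Write $F(u)=\mu[0,u)$ and choose $K>0$ such that $u^{-K}F(u)$ is unbounded. Pick $r_j\ge1/j$ at which this function is at least half of its supremum over $[1/j,\infty)$. Then $r_j\to0$. With $m_j=F(r_j)$, we have $\mu_j[0,1)=1$ and $\mu_j[0,u)\le2(1+u)^K$. Lemma 3.2 gives

$$\nu_j[0,u)\le C\hat\mu_j\big(1/(2u)\big)\le C(1+u)^K,\qquad \hat\nu_j(1/2)\ge c.$$

So (R1) holds, and $\nu_j[0,R)\ge c$ for some fixed $R$.

Let $\nu^{*k}$ have a non-decreasing density on $[0,1]$. For large $j$, the density of $\nu_j^{*k}$ is non-decreasing on $[0,2kR]$. On $[0,kR]$ it is therefore at most $\nu_j^{*k}[0,2kR]/(kR)\le C$, and its integral there is at least $c^k$. This is (R2) for $\nu$, and the same argument applies to $\mu$. Lemma 3.3 concludes. ∎

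**Proof of Counter-example 4.4.** The density $f$ has transform $e^{-\sqrt s}$, so

$$f^{*m}(u)=\frac{m}{2\sqrt\pi}u^{-3/2}e^{-m^2/(4u)}.$$

Since $\sum m^{-2}<\infty$, the Müntz theorem on intervals away from zero [3, Section 4.2] says that the functions $e^{-m^2y}$, $m\ge1$, do not span a dense subspace of $C[1,2]$. Mollifying an annihilating measure gives a nonzero real $C^\infty$ function $k_0$, supported in $[1,3]$, with $\int k_0(y)e^{-m^2y}dy=0$ for all $m\ge1$.

Define $k(1-u)=u^{-1/2}k_0(1/(4u))$ for $u>0$, and $k=0$ elsewhere. Then $k$ is supported in $[3/4,11/12]$, and $(k*f^{*m})(1)=0$ for all $m\ge0$. For small $|\varepsilon|$, $g=f+\varepsilon k'$ is a probability density. As $k'*k'$ vanishes on $[0,1]$,

$$g^{*n}=f^{*n}+n\varepsilon\,(k*f^{*(n-1)})'\quad\text{on }[0,1].$$

Integration gives $c_n(g)=c_n(f)$. Finally, $(f^{*3})'>0$ on $(0,1]$, and the perturbation is smooth and vanishes on $[0,3/4]$. Hence $g\in F_2$ for small $|\varepsilon|$. ∎

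**Proof of Theorem 4.5.** We have $\hat\mu(s)\le Cs^{-\alpha}$ for all $s>0$. Lemma 3.2 gives $\nu[0,u)\le Cu^\alpha$ for all $u$, and $\hat\nu(s)\ge cs^{-\alpha}$ for large $s$. Moreover,

$$\hat\nu(s)\le\nu[0,R/s)+Cs^{-\alpha}\int_R^\infty y^\alpha e^{-y}dy.$$

Taking $R$ large shows that $\nu[0,r)\asymp r^\alpha$.

If (3) fails, choose $r_j\to0$ with $(\mu\wedge\nu)[0,r_j)\ge cr_j^\alpha$, and set $m_j=r_j^\alpha$. Then (R1) holds. On $[0,1)$, the measure $\mu_j\wedge\nu_j$ has mass at least $c$ and density at most $Cu^{\alpha-1}$. Its restriction to $[d,1)$, for a small fixed $d>0$, gives (R2) with $k=1$. Lemma 3.3 then gives $\mu=\nu$ on $[0,1)$.

Near $0$, we have $\mu\wedge\nu\ge c\nu$ in case 1 and $\mu\wedge\nu\ge c\mu$ in case 2, so (3) fails. In case 3 the density is at most $\nu[0,2u)/u\le Cu^{\alpha-1}$, which is case 1. ∎

**Auxiliary lemmas for Theorem 5.1.** We will repeatedly multiply the density by a rapidly oscillating periodic profile. The next lemma supplies profiles with $N$ parameters, each of which controls one coefficient $c_n$ to first order. For a function $J$ on $\mathbb T=\mathbb R/\mathbb Z$, put $\ell(J)=\int_{-1/2}^{1/2}yJ(y)\,dy$. Convolutions of such functions are taken on $\mathbb T$.

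**Lemma 6.2.** For every $N\ge2$ there are a smooth probability density $J_0$ on $\mathbb T$ with $J_0(1/2)=0$, and smooth real functions $D_1,\dots,D_N$ of mean zero, such that

$$\ell(J_0^{*n})=0,\qquad \ell(J_0^{*(n-1)}*D_m)=\mathbb 1_{\{n=m\}},\qquad 1\le n,m\le N.$$

For $j\ge0$, their derivatives of order $j$ are bounded by $C_jN^{3(j+1)}$.

*Proof.* Let $\theta=1/(4N^2)$. Take a variable equal to $\theta$ with probability $1-1/N$ and to $-(N-1)\theta$ otherwise. Add an independent noise whose density is a fixed even smooth bump, rescaled to $[-\theta/(10N),\theta/(10N)]$. Let $J_0$ be the resulting density. A sum $S_n$ of $n\le N$ independent copies is centred and lies in $(-1/2,1/2)$, so $\ell(J_0^{*n})=0$. It also lies within $\theta/10$ of $n\theta+N\theta\mathbb Z$.

Fix $\varphi\in C_c^\infty(-1/2,1/2)$ with $\int\varphi=0$ and $\varphi=1$ on $[-1/10,1/10]$. Put

$$\Psi_m(y)=\sum_{k\equiv m-1\ (\mathrm{mod}\ N)}\varphi\Big(\frac{1/2-y}\theta-k\Big),\qquad D_m=\Psi_m'.$$

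The function $\Psi_m$ has period $1/(4N)$ and mean zero. Integration by parts gives

$$\ell(J_0^{*(n-1)}*D_m)=\mathbb E\,\Psi_m(1/2-S_{n-1})=\mathbb 1_{\{n=m\}}.$$

The derivative bounds follow by scaling. ∎

Extend $f_0$ to a smooth non-negative function on $(0,\infty)$ that vanishes on $[2,\infty)$. For an integrable function $f$, write $c_n(f)=\int_0^1f^{*n}$ and $c_0(f)=1$. From here on, constants depend only on $f_0$. With $\beta=\min\{\alpha,1/2\}$, we have

$$\hat f_0(s)\asymp s^{-\alpha}\quad(s\ge1),\qquad|\hat f_0(w)|\le C|w|^{-\beta}\quad(\Re w\ge1). \tag{9}$$

For the second bound, split the integral at $1/|w|$ and integrate by parts beyond that point. The following estimate is a standard use of exponential tilting; sharper asymptotics for convolution powers are obtained this way in [4].

**Lemma 6.3.** There are $s_n\ge1$ with $s_n\asymp n$ such that $\Lambda_n=e^{s_n}\hat f_0(s_n)^n$ satisfies

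$$c_n(f_0)\le\Lambda_n\le C\sqrt n\,c_n(f_0),\qquad n\ge1.$$

*Proof.* The first inequality is Markov's. Under $\mathbb P_s$, let the jumps have density $e^{-su}f_0(u)/\hat f_0(s)$, and let $S_n$ be their partial sums. For $s\ge1$, the density of $sX_1$ is at most $Cy^{\alpha-1}e^{-y}$, and at least $cy^{\alpha-1}$ on $(0,1]$. So its mean and variance are $\asymp1$ and its third moment is bounded.

For large $n$ we can therefore choose $s=s_n\asymp n$ with $\mathbb E_sX_1=1/n$. For a large fixed $R$, the Berry–Esseen theorem gives

$$c_n(f_0)\ge\Lambda_ne^{-R}\,\mathbb P_s[-R\le s(S_n-1)<0]\ge c\Lambda_n/\sqrt n.$$

For the finitely many remaining $n$, take $s_n=1$. ∎

**Notations.** Fix an integer $q\ge(3\alpha+6)/\beta$, and put

$$\kappa=\beta/20,\qquad A=q^2,\qquad p=10A.$$

Then $q\ge12$, $\kappa\le1/40$ and $A\kappa>1$. For small $\varepsilon>0$, let

$$L=\log(1/\varepsilon),\qquad B=e^{\sqrt L},\qquad r=L^{-1/4},\qquad\rho=1-B^{-2}.$$

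Replacing $\varepsilon$ by $\varepsilon^A$ replaces $B$ by $B^q$ and $r$ by $r/\sqrt q$.

We write $U\lesssim V$ when $|U|\le\exp(CL^{3/4})V$. This factor absorbs every fixed power of $B$. For small $\varepsilon$, it is smaller than every fixed positive power of $1/\varepsilon$.

A function $f\in C^\infty(0,\infty)$ is called **$\varepsilon$-admissible** if:

- **(a)** $f=f_0$ on $(0,1/B]$, and $f_0/B\le f\le Bf_0$ everywhere;
- **(b)** $\|(f-f_0)^{(j)}\|_\infty\le\varepsilon^{-\kappa(j+1)}$ for $0\le j\le p$;
- **(c)** $\hat f(s)\le\hat f_0(s)\big(1+(1-2\varepsilon)/s\big)$ for $s\ge1$;
- **(d)** $|c_n(f)-c_n(f_0)|\le\varepsilon\Lambda_n$ for all $n\ge1$.

We record two consequences of (a) and (c) alone. Put $M_n=\hat f_0(s_n)(1+2/s_n)\asymp n^{-\alpha}$. Then

$$e^{s_n}M_n^n\le C\Lambda_n,\qquad c_{n-1}(f)\le e^{s_n}M_n^{n-1}\le Cn^\alpha\Lambda_n. \tag{10}$$

Next, telescope $f^{*n}-f_0^{*n}$ and use $\int e^{-su}|f-f_0|\,du\le CBe^{-s/B}$. This gives

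$$|c_n(f)-c_n(f_0)|\le Cn^{1+\alpha}Be^{-cn/B}\Lambda_n.$$

If $n>B^2$, then $n/B\ge\max\{B,\sqrt n\}$, while $\rho^n\ge e^{-2n/B^2}$. Hence, for small $\varepsilon$,

$$|c_n(f)-c_n(f_0)|\le\varepsilon\rho^n\Lambda_n\qquad(n>B^2). \tag{11}$$

**Lemma 6.4 (Correction step).** For all sufficiently small $\varepsilon$ and every $\varepsilon$-admissible $f$, there is an $\varepsilon^A$-admissible $g$ such that $|g-f|\le f/B$ on $[2r,\infty)$, and $g(u)\le f(u)/B$ at some $u\in[3r/4,r]$.

*Proof.* **Step 1: the family of perturbations.** Let $v=B^{-q}$ and $N=\lceil ALB^2\rceil$. Then $N\le B^3$ and $c\varepsilon^{2A}\le\rho^N\le\varepsilon^A$. Choose $h\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$ with $1/h\in\mathbb Z+1/2$.

Take a smooth cutoff $0\le\chi\le1$ that equals $0$ on $[0,v]$, $1$ on $[2v,r]$ and $B^{-11}$ on $[2r,\infty)$. We require $\chi\ge B^{-11}$ on $[r,2r]$ and $\|\chi^{(j)}\|_\infty\le C_jv^{-j}$. The function $a=\chi f$ is supported in $[v,2]$ and satisfies

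$$\|a\|_\infty\lesssim1,\qquad\|a^{(j)}\|_\infty\lesssim\varepsilon^{-\kappa(j+1)}\quad(j\le p).$$

Integration by parts gives

$$|\hat a(w)|\lesssim\varepsilon^{-\kappa(j+1)}|w|^{-j}e^{-v\Re w},\qquad j\le p,\ \Re w\ge1. \tag{12}$$

For $t$ in the cube $Q=[-\varepsilon^\kappa,\varepsilon^\kappa]^N$, use Lemma 6.2 to define

$$J_t=J_0+\sum_{m=1}^Nt_mD_m,\qquad g_t(u)=f(u)+\rho\,a(u)\big(J_t(u/h)-1\big).$$

All estimates below are uniform in $t$ and $f$. We have $\|J_t-J_0\|_\infty\lesssim\varepsilon^\kappa$. The Fourier coefficients $d_m$ of $J_t$ satisfy

$$d_0=1,\qquad |d_m|\le\|J_t\|_1\le1+\|J_t-J_0\|_\infty,\qquad\sum_m|d_m|\lesssim1.$$

With $\xi_m=2\pi m/h$,

$$\hat g_t=\hat f+\sum_{m\ne0}b_m,\qquad b_m(w)=\rho\,d_m\,\hat a(w-i\xi_m).$$

**Step 2: conditions (a), (b), (c).** We check these for every $g_t$, with $\varepsilon^A$ in place of $\varepsilon$.

We have $g_t=(1-\rho\chi+\rho\chi J_t(\cdot/h))f$. The factor equals $1$ on $(0,v]$ and lies in $[B^{-2}/2,CB^9]$, which gives (a). On $[2r,\infty)$ it differs from $1$ by at most $CB^{-2}$. At points of $[3r/4,r]$ with $u/h\in\mathbb Z+1/2$, it is at most $2B^{-2}$. This proves the last two assertions of the lemma.

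Leibniz's rule gives $\|(g_t-f)^{(j)}\|_\infty\lesssim\varepsilon^{-(j+1)/2}$. Since $A\kappa>1$, (b) follows.

Note that $(p-1)/2-\kappa(p+1)\ge4A$. For real $s\ge1$, (12) with $j=p$ therefore gives

$$|\hat g_t(s)-\hat f(s)|\le\varepsilon^{3A}e^{-vs}\le\varepsilon\hat f_0(s)/s.$$

Here we used (9) and $e^{-vs}\le C(vs)^{-1-\alpha}$. As $1-\varepsilon\le1-2\varepsilon^A$, (c) follows.

**Step 3: expansion of the coefficients.** We claim that, for $1\le n\le B^{2q}$,

$$\big|c_n(g_t)-c_n(f)-h\rho^na^{*n}(1)\,\ell(J_t^{*n})\big|\lesssim\Lambda_n\big(h\rho^n\varepsilon^{7\kappa}+\varepsilon^{3A}\big). \tag{13}$$

Write $s=s_n$, $M=M_n$ and $w=s+i\xi$. We apply to $f$ and $g_t$ the inversion formula

$$c_n(f)=\frac1{2\pi}\int_{\mathbb R}e^w\hat f(w)^n\frac{d\xi}w,$$

which converges absolutely by (9).

Split $\mathbb R$ into the intervals $I_k=\{|\xi-\xi_k|\le\pi/h\}$. For $\xi\in I_k$, put $R(\xi)=\sum_{m\ne0,k}|b_m(w)|$. By (12) with $j=p$ and $j=2$,

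$$\sup R+\int R\,d\xi\le\varepsilon^{3A},\qquad\sum_{m\ne0}\int|b_m|\,d\xi\lesssim\varepsilon^{-3\kappa}.$$

Outside $I_0$ we have $|w|\ge1/h$, so (9) and (b) give

$$|\hat f(w)|\le Ch^\beta+2h\varepsilon^{-2\kappa}\le C\varepsilon^{10\kappa}.$$

On the whole line, $|\hat a|$ and $|\hat f|$ are at most $\hat f(s)\le M-\hat f_0(s)/s$. Moreover $1\lesssim\hat f_0(s)/s$, so this margin exceeds every fixed positive power of $\varepsilon$. Hence

$$|\hat f|+R\le M\ \text{ on }I_0,\qquad|b_k|+|\hat f|+R\le\rho M\ \text{ on }I_k\quad(k\ne0).$$

The binomial formula now gives, on $I_k$,

$$\Big|\hat g_t^{\,n}-\hat f^{\,n}-\sum_{m\ne0}b_m^n\Big|\le(n+1)M^{n-1}R+n^2(\rho M)^{n-2}|\hat f||b_k|,$$

where the last term is absent for $k=0$. Multiply by $e^s/|w|$, integrate, and use (10). Up to the error allowed in (13), $c_n(g_t)-c_n(f)$ equals

$$\sum_{m\ne0}\frac1{2\pi}\int_{\mathbb R}e^wb_m(w)^n\frac{d\xi}w=\rho^n\sum_{m\ne0}d_m^n\int_0^1a^{*n}(u)e^{i\xi_mu}du.$$

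On $[0,1]$ and for $j=1,2$, we have $|(a^{*n})^{(j)}|\le\|a^{(j)}\|_\infty c_{n-1}(f)\lesssim\varepsilon^{-3\kappa}\Lambda_n$. Also $a^{*n}$ vanishes near $0$, and $e^{i\xi_m}=(-1)^m$. Two integrations by parts give

$$\Big|\int_0^1a^{*n}(u)e^{i\xi_mu}du-h\,a^{*n}(1)\frac{(-1)^m}{2\pi im}\Big|\lesssim\frac{h^2\varepsilon^{-3\kappa}\Lambda_n}{m^2}.$$

Finally, $|d_m|^n\le\|J_t\|_1^n\le2$, $h\varepsilon^{-3\kappa}\le\varepsilon^{7\kappa}$, and $\sum_{m\ne0}d_m^n(-1)^m/(2\pi im)=\ell(J_t^{*n})$. This proves (13).

**Step 4: a lower bound.** We claim that

$$\Lambda_n\lesssim a^{*n}(1),\qquad1\le n\le N. \tag{14}$$

By (a), $1\lesssim\min_{[2v,1]}a$, which settles $n=1$. For $k=n-1\ge1$, let

$$E=\{(u_1,\dots,u_k):u_i\ge2v\text{ for all }i,\ u_1+\dots+u_k\le1-2v\}.$$

Every interval of length $2v$ has $f$-mass at most $CBv^\beta$. Removing the $k+1$ boundary layers of the simplex, and using (d), Lemma 6.3 and (10), we find

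$$\int_E\prod_if(u_i)\,du\ge c_k(f)-C(k+1)Bv^\beta c_{k-1}(f)\ge\big(c-CN^{3/2+\alpha}B^{1-q\beta}\big)\frac{\Lambda_k}{\sqrt k}.$$

By the choice of $q$, $N^{3/2+\alpha}B^{1-q\beta}\le B^{-1/2}$, so the bracket is bounded below by a positive constant.

A point of $E$ has at most $1/r$ coordinates larger than $r$. So $\prod_i\chi(u_i)\ge B^{-11/r}=\exp(-11L^{3/4})$ on $E$. Now use

$$a^{*n}(1)\ge\min_{[2v,1]}a\cdot\int_E\prod_ia(u_i)\,du$$

and $\Lambda_n\le C\sqrt n\,c_n(f_0)\le C\sqrt n\,\Lambda_k$. This gives (14).

**Step 5: condition (d).** Since $\rho^n\ge1/4$ for $n\le B^2$, (d) and (11) give

$$|c_n(f)-c_n(f_0)|\le4\varepsilon\rho^n\Lambda_n\qquad(n\ge1). \tag{15}$$

Define a continuous map $\Phi:Q\to\mathbb R^N$ by

$$\Phi_n(t)=\frac{c_n(g_t)-c_n(f_0)}{nh\rho^na^{*n}(1)}.$$

By Lemma 6.2 and the binomial formula, $|\ell(J_t^{*n})-nt_n|\lesssim\varepsilon^{2\kappa}$ for $n\le N$. With (13), (14) and (15), this yields

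$$|\Phi_n(t)-t_n|\lesssim\varepsilon^{2\kappa}+\frac\varepsilon h+\varepsilon^{7\kappa}+\frac{\varepsilon^{3A}}{h\rho^N}\lesssim\varepsilon^{2\kappa}.$$

So $t\mapsto t-\Phi(t)$ maps $Q$ into itself. By Brouwer's theorem it has a fixed point $t$, and we set $g=g_t$. There are three ranges of $n$.

- For $n\le N$, we have $\Phi_n(t)=0$, that is, $c_n(g)=c_n(f_0)$.
- For $N<n\le B^{2q}$, we have $\rho^n\le\varepsilon^A$, $|\ell(J_t^{*n})|\le2$ and $a^{*n}(1)\le\|a\|_\infty c_{n-1}(f)\lesssim\Lambda_n$. Then (13) and (15) give $|c_n(g)-c_n(f_0)|\lesssim\varepsilon^{A+1/2}\Lambda_n$.
- For $n>B^{2q}$, Step 2 allows us to apply (11) to $g$, with $\varepsilon^A$ in place of $\varepsilon$.

Thus $g$ satisfies (d) with $\varepsilon^A$. ∎

**Proof of Theorem 5.1.** The function $f_0$ is $\varepsilon$-admissible for every small $\varepsilon$. Iterating Lemma 6.4 gives $\varepsilon_k$-admissible functions $f_k$, where $\varepsilon_k=\varepsilon^{A^k}$. The corresponding parameters are $B_k=B^{q^k}$ and $r_k=rq^{-k/2}$.

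We have $|f_{k+1}/f_k-1|\le1/B_k$ on $[2r_k,1]$, with $\sum1/B_k<\infty$ and $r_k\to0$. So $f_k$ converges locally uniformly on $(0,1]$ to a positive continuous function $g$. By (c) and (9),

$$\int_0^uf_k\le e\hat f_k(1/u)\le Cu^\alpha,\qquad0<u\le1,$$

uniformly in $k$ and $\varepsilon$. Hence $f_k\to g$ in $L^1(0,1)$. Passing to the limit in (d) gives $c_n(g)=c_n(f_0)$ for every $n$.

In particular $\int_0^1g=\mu[0,1)$. The measure $\nu$ with density $g$ on $[0,1)$, and equal to $\mu$ on $[1,\infty)$, is therefore a probability law indistinguishable from $\mu$.

The first correction gives a point $u\in[3r/4,r]$ with $f_1(u)\le f_0(u)/B$. Since $2r_1<3r/4$, the later corrections give $g(u)\le2f_0(u)/B<f_0(u)$. By continuity, $\nu\ne\mu$ on $[0,1)$. Finally,

$$\|g-f_0\|_{L^1(0,1)}\le C(r^\alpha+1/B),$$

which tends to $0$ with $\varepsilon$. ∎
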